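# Rank Restricted Spectral Approximation Within Several Subspaces: An Exact Formula and a Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C\in\mathbb R^{m\times n}$, and let $\mathcal B_1,\dots,\mathcal B_s$ be subspaces of $\mathbb R^m$ with rank budgets $k_1,\dots,k_s$. We study spectral approximation of $C$ by a sum $Z_1+\dots+Z_s$, where $Z_i$ has rank at most $k_i$ and columns in $\mathcal B_i$. For $s=1$, the optimal error is known to be the larger of two singular values. We give an exact formula for the optimal error whenever each subspace is comparable, under inclusion, with all but at most one of the others. This covers any two subspaces. The formula contains a new kind of term: a singular value of a matrix of doubled size, maximized over an angle. For such families and rational input, we construct an approximation within $\epsilon$ of the optimum in time polynomial in the input length and $\log(1/\epsilon)$. For every other pattern of prescribed inclusions and every fixed $0<\delta<1$, approximating the optimal error within a factor $m^{1-\delta}$ is NP-hard. This already holds for three subspaces, two of which are nested.

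## 1 Introduction

By the Eckart–Young theorem, the least spectral error of a rank-$k$ approximation to $C$ is $\sigma_{k+1}(C)$. If the columns of the approximation must lie in a subspace $\mathcal B$, the optimal error becomes
$$\max\{\sigma_{k+1}(C),\ \|C/\mathcal B\|\},$$
where $C/\mathcal B$ is the residual of $C$ after projection onto $\mathcal B$. Drineas, Kundu, Magdon-Ismail and Nambirajan [1] obtained this formula, building on Sou and Rantzer [2]. Kacham and Woodruff [3] gave a fast approximation algorithm. We ask how far exact solvability extends when there are several subspaces, each with its own budget. Given matrices $B_i$ with ranges $\mathcal B_i$ and integers $0\le k_i\le m$, the problem is
$$\mathrm{OPT}=\inf_{\operatorname{rank}(\Gamma_i)\le k_i}\Big\|C-\sum_{i=1}^sB_i\Gamma_i\Big\|. \tag{1}$$

Problem (1) describes distributed linear compression: sensor $i$ sends $k_i$ linear combinations of its own observations, and a receiver estimates a target from all the messages. Its Frobenius version is the distributed Karhunen–Loève transform, for which Gastpar, Dragotti and Vetterli [4] gave a local iterative method. Luo, Giannakis and Zhang [5] showed that such mean squared error design problems are NP-hard in general. In the Frobenius norm, closed forms are known for one rank-restricted term [6] and for several terms without rank restrictions [7]. See [8] for recent work on one term in other norms. We know of no earlier formula or polynomial-time algorithm for (1) with two general subspaces.

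Call a family of subspaces, or a finite partially ordered set, a *semichain* if each member is incomparable with at most one other. Subspaces are compared by inclusion. Every pair of subspaces is a semichain, and so is every nested family. For a finite poset $\mathcal P$, an instance has *pattern* $\mathcal P$ if its subspaces are indexed by $\mathcal P$ and $\mathcal B_p\subseteq\mathcal B_q$ whenever $p\le q$. We classify all patterns.

**Theorem 1.**

*(a) If the subspaces form a semichain, then OPT is given by the formula in Theorem 3. For rational input and rational $0<\epsilon<1$, a deterministic algorithm (Algorithm 1) finds feasible $\Gamma_i$ with error at most $\mathrm{OPT}+\epsilon$, in time polynomial in the input length and $\log(1/\epsilon)$. The number of subspaces may be part of the input.*

*(b) Fix a finite poset $\mathcal P$ that is not a semichain, and fix $0<\delta<1$. On rational instances with pattern $\mathcal P$, approximating OPT within a factor $m^{1-\delta}$ is NP-hard.*

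Formulas that optimize a singular value of a doubled matrix over one parameter are known for the real stability radius [9] and for the distance to a multiple eigenvalue [10]. Ours has the same shape. Semichains are familiar from tame matrix problems in representation theory [11]. That theory suggested the boundary in Theorem 1, but our proofs do not use it.

### 1.1 Notation

Script letters denote subspaces, apart from the poset $\mathcal P$. We write $P_{\mathcal S}$ for the orthogonal projector onto $\mathcal S$, so that $C/\mathcal S=(I-P_{\mathcal S})C$. The norm $\|\cdot\|$ is spectral. Singular values are listed in decreasing order and continued by zeros, and $\oplus$ forms block diagonal matrices. For a symmetric matrix or quadratic form $G$, the numbers of negative and positive eigenvalues are $n_-(G)$ and $n_+(G)$. The restriction of the form to $\mathcal S$ is $G|_{\mathcal S}$. A subspace is *negative* if the form is negative definite on it.

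### 1.2 Matrix Background

1. OPT is the infimum of $\|C/\mathcal W\|$ over sums $\mathcal W=\sum_i\mathcal W_i$ with $\mathcal W_i\subseteq\mathcal B_i$ and $\dim\mathcal W_i\le k_i$. Indeed, $P_{\mathcal W}C$ is a best approximation with columns in $\mathcal W$, and it splits into terms with columns in the $\mathcal W_i$. We call such a $\mathcal W$ *feasible*.

2. By Sylvester's law of inertia, every negative subspace extends to one of dimension $n_-(G)$, and none is larger. The index $n_-$ is additive over $G$-orthogonal direct sums. If $F$ has range $\mathcal S$, then $n_-(F^TGF)=n_-(G|_{\mathcal S})$.

3. For the running time we use quantifier elimination [12, Chapter 14]. Consider a first-order formula over the reals, of length $L$, with densely written rational polynomials and a *fixed* number of variables. Its truth can be decided in time $\mathrm{poly}(L)$. If it defines a nonzero number, that number has absolute value between $2^{-\mathrm{poly}(L)}$ and $2^{\mathrm{poly}(L)}$, and can be computed to $p$ bits in time $\mathrm{poly}(L,p)$. Conditions on $n_-$ have such formulas of polynomial length, because Descartes' rule reads $n_-$ from the signs of the coefficients of the characteristic polynomial.

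4. As in [1, 2], we turn norm bounds into statements about inertia. The following version, a case of a standard bordered matrix identity [13], uses a single quadratic form for all subspaces.

**Lemma 2.** *Suppose $\beta>0$ is not a singular value of $C$. Put $G=(\beta^2I-CC^T)^{-1}$ and $\nu=n_-(G)$. For every subspace $\mathcal S$,*
$$\#\{i:\sigma_i(C/\mathcal S)\ge\beta\}=\nu-n_-(G|_{\mathcal S}).$$
*Moreover, $G|_{\mathcal S}$ is degenerate only if $\beta$ is a singular value of $C/\mathcal S$.*

## 2 Main Result

Sort a semichain of subspaces by dimension. Two incomparable members must be adjacent, since a member between them would be comparable with both and would force an inclusion. The family therefore splits into levels $j=1,\dots,\ell$ of one or two members.

Write $\mathcal L_j,\mathcal R_j$ for the members of level $j$, and $a_j,b_j$ for their budgets. If a level has one member, take $\mathcal R_j=\mathcal L_j$ and $b_j=0$. Define
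$$\mathcal S_0=\{0\},\qquad \mathcal S_j=\mathcal L_j+\mathcal R_j,\qquad K_j=\sum_{i>j}(a_i+b_i).$$
Then $\mathcal S_{j-1}\subseteq\mathcal L_j\cap\mathcal R_j$. For $0<\theta\le\pi/2$, let
$$\mathcal S_j(\theta)=\{(x+y\cos\theta,\ y\sin\theta):x\in\mathcal L_j,\ y\in\mathcal R_j\}\subseteq\mathbb R^{2m}.$$
This space contains $\mathcal S_{j-1}\times\mathcal S_{j-1}$.

**Theorem 3.** *For a semichain, OPT is the largest of $\sigma_{K_0+1}(C)$ and the following numbers, for $1\le j\le\ell$:*
$$\sigma_{K_j+1}(C/\mathcal S_j),\qquad \sigma_{K_j+b_j+1}(C/\mathcal L_j),\qquad \sigma_{K_j+a_j+1}(C/\mathcal R_j), \tag{2}$$
$$\sup_{0<\theta\le\pi/2}\ \sigma_{2K_j+a_j+b_j+1}\big((C\oplus C)/\mathcal S_j(\theta)\big). \tag{3}$$

For one subspace this reduces to the formula of [1]. The terms (2) are the expected lower bounds, obtained by projecting away some subspaces and counting the rank that remains.

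The term (3) can exceed all the others by an arbitrary factor. For $0<\alpha<1$, take one level with $a_1=b_1=1$ and
$$C=[e_1\ e_2]\in\mathbb R^{4\times2},\quad \mathcal L_1=\operatorname{span}(e_1+\alpha e_3,\,e_2+e_4),\quad \mathcal R_1=\operatorname{span}(e_1-\alpha e_3,\,e_2-e_4).$$
Put $\phi(x)=x/\sqrt{1+x^2}$ and $z=\tan(\theta/2)$. The largest term other than (3) is $\phi(\alpha)$. The singular values in (3) are $\phi(1/z),\phi(z),\phi(\alpha/z),\phi(\alpha z)$. The third largest peaks at $z=\sqrt\alpha$, so $\mathrm{OPT}=\phi(\sqrt\alpha)$.

The case of one level solves the two-sensor compression problem when the criterion is the largest error variance in any direction. Let $x,y_1,y_2$ be centered random vectors with an arbitrary finite joint covariance. Write $\Sigma_x$ for the covariance of $x$, and $\Sigma_{x|y}$ for the error covariance of its best linear estimate from $y$. List eigenvalues $\lambda_i$ in decreasing order, continued by zeros.

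**Corollary 4.** *Suppose sensor $i\in\{1,2\}$ sends $k_i$ linear functions of $y_i$, and the receiver estimates $x$ linearly. The infimum of the largest eigenvalue of the error covariance is the maximum of*
$$\lambda_{k_1+k_2+1}(\Sigma_x),\quad \lambda_1(\Sigma_{x|y_1,y_2}),\quad \lambda_{k_2+1}(\Sigma_{x|y_1}),\quad \lambda_{k_1+1}(\Sigma_{x|y_2}),$$
$$\sup_{0<\theta\le\pi/2}\lambda_{k_1+k_2+1}\big(\Sigma_{(x,x')\,|\,y_1,\ y_2\cos\theta+y_2'\sin\theta}\big),$$
*where $(x',y_1',y_2')$ is an independent copy of $(x,y_1,y_2)$. Compressing $N$ independent copies together, with budgets $Nk_1$ and $Nk_2$, gives the same infimum.*

Part (b) of Theorem 1 rests on the first half of the next result. The second half shows that three subspaces are hard even when they are mutually orthogonal.

**Theorem 5.** *Let $s=3$, with rational input.*

*(a) For fixed $0<\delta<1$, it is NP-hard to distinguish $\mathrm{OPT}\le m^{-1+\delta}$ from $\mathrm{OPT}\ge1/2$, even when $\mathcal B_1\subseteq\mathcal B_2$ and $\|C\|=1$.*

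*(b) Given an integer $\gamma$, it is NP-hard to decide whether $\mathrm{OPT}^2\le\gamma$, even when $C$ has entries in $\{0,\pm1\}$ and the $\mathcal B_i$ are spanned by three disjoint sets of coordinate vectors.*

### 2.1 Construction Of Approximations Within A Semichain

Call $\beta>0$ *exceptional* if it is a singular value of one of $C/\mathcal S_0,\dots,C/\mathcal S_\ell$. Call it *admissible* if it is not exceptional and strictly exceeds every singular value named in Theorem 3, for every $\theta$. We fix an admissible $\beta$ and construct an approximation with error less than $\beta$.

#### 2.1.1 Replacing The Norm By A Count

Take $G$ and $\nu$ from Lemma 2. By that lemma, it suffices to find a feasible $\mathcal W$ containing a negative subspace of dimension $\nu$. Put $\nu_j=n_-(G|_{\mathcal S_j})$. Since $K_\ell=0$, admissibility gives $\nu_\ell=\nu$.

The form $G$ is nondegenerate on $\mathcal S_{j-1}$. Hence $\mathcal S_j=\mathcal S_{j-1}\oplus\mathcal T_j$, where $\mathcal T_j$ is the $G$-orthogonal complement of $\mathcal S_{j-1}$ in $\mathcal S_j$. Choose $m\times m$ matrices $L_j,R_j$ with ranges $\mathcal L_j\cap\mathcal T_j$ and $\mathcal R_j\cap\mathcal T_j$. These ranges are complements of $\mathcal S_{j-1}$ in $\mathcal L_j$ and $\mathcal R_j$, and their sum is $\mathcal T_j$. Set
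$$M=[L_j\ R_j]^TG[L_j\ R_j]=\begin{bmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{bmatrix},\qquad M(t)=\begin{bmatrix}M_{11}&tM_{12}\\tM_{21}&M_{22}\end{bmatrix}.$$

The negative indices of $G$ on $\mathcal S_j,\mathcal L_j,\mathcal R_j$ exceed $\nu_{j-1}$ by $n_-(M)$, $n_-(M_{11})$ and $n_-(M_{22})$, respectively. The value of $G\oplus G$ at $(x+y\cos\theta,\,y\sin\theta)$ is $x^TGx+2\cos\theta\,x^TGy+y^TGy$. Its negative index on $\mathcal S_j(\theta)$ is therefore $2\nu_{j-1}+n_-(M(\cos\theta))$.

Let $\tau_j=\nu-\nu_{j-1}-K_j$. By Lemma 2, the conditions of admissibility for $\mathcal S_{j-1},\mathcal S_j,\mathcal L_j,\mathcal R_j$ are equivalent to
$$\tau_j\le a_j+b_j,\quad \tau_j\le n_-(M),\quad \tau_j\le b_j+n_-(M_{11}),\quad \tau_j\le a_j+n_-(M_{22}). \tag{4}$$
By the same lemma applied to $C\oplus C$, the conditions for $\mathcal S_j(\theta)$ are equivalent to
$$2\tau_j\le a_j+b_j+n_-(M(t))\qquad(0\le t<1). \tag{5}$$
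Adding the first two inequalities in (4) gives (5) at $t=1$ as well.

#### 2.1.2 Solving One Level

The central step determines how many negative eigenvalues can survive a block diagonal compression.

**Lemma 6.** *Let $M$ be any real symmetric matrix with four $r\times r$ blocks, and define $M(t)$ as above. The maximum of $n_-(E^TME)$ over $E=E_1\oplus E_2$, with $E_1\in\mathbb R^{r\times a}$ and $E_2\in\mathbb R^{r\times b}$, is*
$$\min\Big\{a+b,\ n_-(M),\ b+n_-(M_{11}),\ a+n_-(M_{22}),\ \min_{0\le t\le1}\Big\lfloor\frac{a+b+n_-(M(t))}2\Big\rfloor\Big\}. \tag{6}$$

By (4), (5) and Lemma 6, there is a matrix $F_j=[L_jE_1\ \ R_jE_2]$ with
$$\mu_j:=n_-(F_j^TGF_j)\ge\tau_j. \tag{7}$$
Its first $a_j$ columns lie in $\mathcal L_j\cap\mathcal T_j$, and its other $b_j$ columns lie in $\mathcal R_j\cap\mathcal T_j$.

#### 2.1.3 Joining The Levels

Choose a basis of $\mathbb R^{a_j+b_j}$ whose first $\mu_j$ vectors are mapped by $F_j$ to a basis of a negative subspace. Call the other $a_j+b_j-\mu_j$ basis vectors *spare*. Extend the $\mu_j$ images to a basis of a maximal negative subspace of $\mathcal T_j$, and call the $\nu_j-\nu_{j-1}-\mu_j$ added vectors *missing*. Over all levels, the images and the missing vectors form a basis of a negative subspace of dimension $\nu$.

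The levels $i\ge j$ have $\nu-\nu_{j-1}-\sum_{i\ge j}\mu_i$ missing vectors. The levels $i>j$ have $K_j-\sum_{i>j}\mu_i$ spare vectors. By (7), the first number is at most the second. Working down from the top level, we can therefore assign to each missing vector its own spare vector from a strictly higher level.

For $\rho>0$, define $F_j'$ on the chosen basis as follows. If the spare vector $c$ is assigned to the missing vector $u$, put
$$F_j'c=F_jc+\rho u. \tag{8}$$
On all other basis vectors, let $F_j'$ agree with $F_j$.

The columns of $F_j'-F_j$ lie in $\mathcal S_{j-1}\subseteq\mathcal L_j\cap\mathcal R_j$. So the range $\mathcal W$ of $F=[F_1'\ \cdots\ F_\ell']$ is feasible. It contains all the images, and it contains $u+F_jc/\rho$ for each missing $u$. As $\rho\to\infty$, the $G$-Gram matrix of these $\nu$ vectors tends to a negative definite matrix. Thus $n_-(G|_{\mathcal W})=\nu$ for large $\rho$. Given Lemmas 2 and 6, we have shown the following.

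**Lemma 7.** *For a semichain and any admissible $\beta$, there is a feasible $\mathcal W$ with $\|C/\mathcal W\|<\beta$.*

#### 2.1.4 The Algorithm

**Algorithm 1. SemichainApprox**$(C,\{B_i\},\{k_i\},\epsilon)$

**Input:** a rational instance whose subspaces form a semichain.
**Output:** feasible $\Gamma_i$ with error at most $\mathrm{OPT}+\epsilon$.

1. Sort the subspaces into levels.
2. Find an admissible $\beta\le\mathrm{OPT}+\epsilon$ by bisection, testing (4) and (5).
3. For each level, form $M$, compute $E=\textbf{SolveLevel}(M,a_j,b_j)$, and form $F_j$.
4. Form $F$ by (8), doubling $\rho$ until $n_-(F^TGF)=\nu$.
5. Split $Z=F(F^\dagger C)$ according to the blocks of columns of $F$, and write the terms as $B_i\Gamma_i$.

The terms used in the second module are defined in the proof of Lemma 6.

**Algorithm 2. SolveLevel**$(M,a,b)$

**Input:** a rational symmetric block matrix $M$ and budgets $a,b$.
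**Output:** a rational $E=E_1\oplus E_2$ attaining (6).

1. Halve $\eta$, starting from $1$, until $M+\eta M^\circ$ is generic and has the same value of (6) as $M$. Replace $M$ by this matrix.
2. Split $M$ into pieces using the eigenvectors of $M_{11}^{-1}M_{12}M_{22}^{-1}M_{21}$.
3. Exchange free and joint units along a maximum matching.
4. Select units within the budgets, and round the resulting $E$.

## 3 Proofs

### 3.1 Lemma 2

*Proof.* Let $H=G^{-1}$. Let $U,V$ be orthonormal bases of $\mathcal S,\mathcal S^\perp$, and let $d=\dim\mathcal S$. We compute the inertia of
$$X=\begin{bmatrix}H&U\\U^T&0\end{bmatrix}$$
in two ways.

Eliminating $H$ shows that $X$ is congruent to $H\oplus(-U^TGU)$. Hence $n_+(X)=m-\nu+n_-(G|_{\mathcal S})$.

Alternatively, write the first block in the basis $[U\ V]$. The border becomes $[I\ 0]$, and it can be used to clear $U^THU$ and $U^THV$. So $X$ is also congruent to
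$$V^THV\oplus\begin{bmatrix}0&I_d\\I_d&0\end{bmatrix}.$$
Here $V^THV=\beta^2I-(V^TC)(V^TC)^T$. If $q$ singular values of $C/\mathcal S$ are at least $\beta$, then $n_+(X)=(m-d-q)+d$. Comparing the two counts gives the formula. Comparing nullities gives the last assertion. $\square$

### 3.2 Proof of Theorem 3

*Proof.* Let $\Phi$ be the maximum in the theorem. All but finitely many $\beta>\Phi$ are admissible, so Lemma 7 gives $\mathrm{OPT}\le\Phi$.

For the reverse inequality, let $Z$ be a feasible sum. If $\operatorname{rank}(Z/\mathcal S)\le q$, the Eckart–Young theorem gives
$$\|C-Z\|\ge\|C/\mathcal S-Z/\mathcal S\|\ge\sigma_{q+1}(C/\mathcal S).$$
Projecting away $\mathcal S$ removes every term whose subspace lies in $\mathcal S$. The choices $\mathcal S=\mathcal S_0,\mathcal S_j,\mathcal L_j,\mathcal R_j$ yield $\sigma_{K_0+1}(C)$ and the terms (2).

For (3), apply the same inequality to $C\oplus C$ and $Z\oplus Z=I_2\otimes Z$, with $\mathcal S=\mathcal S_j(\theta)$. The terms below level $j$ vanish, and those above it contribute rank at most $2K_j$. Let $Y$ be the term belonging to $\mathcal R_j$, and put $e=(\cos\theta,\sin\theta)^T$. Then
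$$I_2\otimes Y=ee^T\otimes Y+(I_2-ee^T)\otimes Y.$$
The first summand has columns in $\mathcal S_j(\theta)$, and the second has rank at most $b_j$. With $e=(1,0)^T$, the same argument shows that the term belonging to $\mathcal L_j$ contributes rank at most $a_j$. So $\|C-Z\|$ is at least (3). $\square$

#### Proof of Lemma 6

A generic $M$ splits into small pieces. In some pieces a negative direction can be captured by one column from either block. In others it needs one column from each. Two such pieces can sometimes share their columns, and the parameter $t$ certifies that no further sharing is possible.

*Proof.* Let $\tau$ denote (6).

*Upper bound.* Put $X=E^TME$ and $\mu=n_-(X)$. Clearly $\mu\le a+b$ and $\mu\le n_-(M)$. Deleting the last $b$ rows and columns of $X$ lowers $n_-$ by at most $b$, so $\mu\le b+n_-(M_{11})$. The fourth bound is symmetric.

The matrices $X(1)$ and $X(-1)$ are congruent, so each has a negative subspace of dimension $\mu$. These subspaces meet in dimension at least $2\mu-a-b$. The convex combination $X(t)=E^TM(t)E$ is negative definite on the intersection. Hence $n_-(M(t))\ge2\mu-a-b$, and $\mu\le\tau$.

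*Reduction to generic $M$.* Call $M$ *generic* if $M,M_{11},M_{22},M_{12}$ are invertible and
$$T=M_{11}^{-1}M_{12}M_{22}^{-1}M_{21}$$
has distinct complex eigenvalues. After replacing inverses by adjugates, this says that a homogeneous polynomial of degree $\mathrm{poly}(r)$ is nonzero at $M$. The positive definite matrix
$$M^\circ=\begin{bmatrix}I&D\\D&I\end{bmatrix},\qquad D=\operatorname{diag}\big(\tfrac12,\tfrac13,\dots,\tfrac1{r+1}\big),$$
is generic. So $M+\eta M^\circ$ is generic for all but $\mathrm{poly}(r)$ values of $\eta$.

For small $\eta>0$, this perturbation preserves $n_-(M)$, $n_-(M_{11})$ and $n_-(M_{22})$. It also preserves $q=\min_tn_-(M(t))$. Indeed, $M^\circ(t)\succ0$ on $[0,1]$, so the minimum cannot increase. If $q\ge1$, the $q$-th smallest eigenvalue of $M(t)$ is continuous and negative on $[0,1]$, so the minimum does not decrease for small $\eta$. Finally, $n_-(E^TME)\ge n_-(E^T(M+\eta M^\circ)E)$. We may therefore assume that $M$ is generic.

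*Splitting into pieces.* This step is the simple-eigenvalue case of the canonical form for a symmetric pair [14]. Put $S=M_{11}$. Congruence by $I\oplus M_{22}^{-1}M_{21}$ changes neither side of the lemma, and it turns $M$ into
$$\begin{bmatrix}S&ST\\ST&ST\end{bmatrix}.$$
The invertibility assumptions exclude $0$ and $1$ as eigenvalues of $T$. Since $ST$ is symmetric, eigenvectors $v,v'$ for different eigenvalues satisfy $v^TSv'=0$. Since $S$ is invertible, $v^TSv\ne0$.

Thus all the forms $M(t)$ split simultaneously into orthogonal pieces, one for each real eigenvalue and one for each conjugate pair. Each piece is the sum of a subspace of the first block and a subspace of the second.

For a real eigenvalue $\lambda$, rescaling the two coordinates brings the piece of $M(t)$ to the form
$$\begin{bmatrix}\varepsilon_1&th\\th&\varepsilon_2\end{bmatrix},\qquad \varepsilon_i=\pm1,\quad \varepsilon_1\varepsilon_2=\operatorname{sign}\lambda,\quad h=\sqrt{|\lambda|}.$$
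Among the pieces with $\varepsilon_1=\varepsilon_2$, the values $h$ are distinct and differ from $1$.

For a nonreal $\lambda$, normalize $v^TSv=2$, and choose $\omega$ with $\omega^2=\lambda$ and $\operatorname{Im}\omega>0$. On the vector $(\operatorname{Re}(\xi v),\operatorname{Re}(\zeta v/\omega))$, where $\xi,\zeta\in\mathbb C$, the form $M(t)$ takes the value
$$\operatorname{Re}(\xi^2+2t\omega\xi\zeta+\zeta^2).$$
This changes sign when $(\xi,\zeta)$ is multiplied by $i$, so its negative index is at most $2$. Choose $\xi_0$ with $\xi_0^2=-i\bar\omega$. The vectors with coordinates $(\xi_0,0)$ and $(0,\xi_0)$ both have value $-\operatorname{Im}\omega<0$. They are $M$-orthogonal, because $\operatorname{Re}(\omega\xi_0^2)=0$.

*Units.* We record what each piece offers as a list of *units*, each worth one negative eigenvalue of $E^TME$. A *left* unit uses one column of $E_1$, and a *right* unit uses one column of $E_2$. A *free* unit uses one column of either matrix. A *joint* unit uses one column of each.

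For real pieces the columns are the coordinate vectors. For nonreal pieces they are the two vectors just found. In the table, a bracket equals $1$ if its condition holds and $0$ otherwise.

| Piece | Units | $n_-(M_{11})$ | $n_-(M_{22})$ | $n_-(M)$ | $n_-(M(t))$ |
|---|---|---|---|---|---|
| $(+,+)$, $h<1$ | none | 0 | 0 | 0 | 0 |
| $(-,+)$ | left | 1 | 0 | 1 | 1 |
| $(+,-)$ | right | 0 | 1 | 1 | 1 |
| $(-,-)$, $h<1$; or nonreal | left and right | 1 | 1 | 2 | $\le2$ |
| $(-,-)$, $h>1$ | free | 1 | 1 | 1 | $1+[th<1]$ |
| $(+,+)$, $h>1$ | joint | 0 | 0 | 1 | $[th>1]$ |

*Exchanging units.* Take a free piece with parameter $h$ and coordinate vectors $u_1,u_2$. Take a joint piece with parameter $h'>h$ and coordinate vectors $u_1',u_2'$. Put $\alpha=\sqrt{h/h'}$. The vectors
$$u_1+\alpha u_1',\qquad u_2-\alpha u_2'$$
both have value $\alpha^2-1<0$, and their pairing under $M$ is $h-\alpha^2h'=0$. So these two units can be exchanged for one left unit and one right unit.

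Join each free piece to every joint piece with a larger parameter, and make the exchanges along a maximum matching, of size $p$. Let $x,y,f,g$ be the resulting numbers of left, right, free and joint units. Any selection of these units gives a matrix $E^TME$ that is, after reordering, block diagonal with blocks of order at most two. It has one negative eigenvalue for each selected unit.

An exchange preserves $x+f$, $y+f$ and $x+y+f+g$. The table therefore gives
$$n_-(M_{11})=x+f,\qquad n_-(M_{22})=y+f,\qquad n_-(M)=x+y+f+g.$$

By König's theorem, the bipartite graph has a vertex cover of size $p$. Every uncovered free parameter exceeds every uncovered joint parameter. Choose $t\in(0,1)$ so that $1/t$ lies below the former and above the latter. Then only covered pieces have a nonzero bracket in the table. Each exchange raised $x+y+f$ by one, so $n_-(M(t))\le x+y+f$. Substituting in (6), we obtain
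$$\tau\le\min\{a+b,\ x+y+f+g,\ b+x+f,\ a+y+f\},\qquad 2\tau\le a+b+x+y+f. \tag{9}$$

*Selecting units.* First select $g_0=\max\{0,\tau-x-y-f\}$ joint units. By (9), $g_0\le\min\{g,a,b\}$. Put $a'=a-g_0$, $b'=b-g_0$ and $\tau'=\tau-g_0$. Then
$$\tau'\le\min\{a'+b',\ x+y+f,\ b'+x+f,\ a'+y+f\}.$$
When $g_0>0$, the bound by $a'+b'$ is the last inequality of (9). The other bounds are immediate.

Now select $\min\{a',x\}$ left units, $\min\{b',y\}$ right units, and as many free units as the remaining columns allow. Their total number is
$$\min\big\{a'+b',\ \min\{a',x\}+\min\{b',y\}+f\big\}\ge\tau'.$$
Setting unused columns to zero gives $n_-(E^TME)\ge\tau$. $\square$

### 3.3 Proof of Corollary 4

*Proof.* Write $x=C^T\xi$ and $y_i=B_i^T\xi$, where $\xi$ has identity covariance. The available estimates are exactly $Z^T\xi$ with $Z$ feasible in (1). Their error covariance is $(C-Z)^T(C-Z)$.

If $y=B^T\xi$ and $B$ has range $\mathcal B$, then $\Sigma_{x|y}=(C/\mathcal B)^T(C/\mathcal B)$. Take one level with $\mathcal L_1=\mathcal B_1$ and $\mathcal R_1=\mathcal B_2$. The proof of Theorem 3 does not require these to be incomparable. For the pair $(\xi,\xi')$, the observations $y_1$ and $y_2\cos\theta+y_2'\sin\theta$ correspond to $\mathcal S_1(\theta)$. Squaring the formula in Theorem 3 gives the first claim.

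With $N$ copies, every eigenvalue in the formula is repeated $N$ times, and each index $k+1$ becomes $Nk+1$. Every term is unchanged. $\square$

### 3.4 Proof of Theorem 5(a)

The first two subspaces together, and the third, will determine the two eigenspaces of an involution. Small error forces this involution to be nearly antidiagonal. The first subspace makes it fix a vector that encodes a truth assignment.

*Proof.* We reduce from positive 1-in-3 SAT, which is NP-complete [15]. An instance has $w$ Boolean variables and a list of triples, and asks for an assignment with exactly one true variable in each triple. Fix an integer $d\ge1/\delta$ and put
$$\Lambda=(200w)^d,\qquad N=50\Lambda w,\qquad m=4N,\qquad R=360N\Lambda^{2N}.$$
Then $\Lambda=m^{d/(d+1)}\ge m^{1-\delta}$.

Index the coordinates of $\mathbb R^{2N}$ by $\pm1,\dots,\pm N$. Identify the positive indices $i$ with the pairs $(v,c)$, where $v$ is a variable and $c\in(0,5]$ is a multiple of $1/(10\Lambda)$. Let $\mathcal K$ be the subspace of vectors
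$$z_i=p_v+cq_v,\qquad z_{-i}=p_v-cq_v,$$
where the real parameters $p_v,q_v,y$ satisfy
$$p_v+q_v=y\ \text{ for every variable } v,\qquad \sum_{v\in e}p_v=y\ \text{ for every triple } e.$$

Let $D$ be diagonal with $D_{ii}=R^i$, so that $\det D=1$. Define $\psi_\pm(z)=(D^{-1}z,\ \pm Dz/\Lambda)$. The instance is
$$C=\begin{bmatrix}I_{2N}\\0\end{bmatrix},\qquad \mathcal B_1=\psi_+(\mathcal K),\quad \mathcal B_2=\psi_+(\mathbb R^{2N}),\quad \mathcal B_3=\psi_-(\mathbb R^{2N}),$$
with budgets $1$, $N-1$ and $N$. It has polynomial bit length.

*A solution gives small error.* Take $y=1$, let $p_v\in\{0,1\}$ be the truth values, and put $q_v=1-p_v$. Since $p_vq_v=0$, the resulting nonzero $z\in\mathcal K$ satisfies $z_i=\pm z_{-i}$. So $z$ is fixed by a symmetric signed permutation matrix $J$ that swaps each $i$ with $-i$.

Both eigenspaces of $J$ have dimension $N$. Map the $+1$ eigenspace by $\psi_+$ and the $-1$ eigenspace by $\psi_-$. The sum $\mathcal W$ of the images is feasible, because the first image contains $\psi_+(z)\in\mathcal B_1$. Since $DJD=J$, we have $\mathcal W=\{(u,Ju/\Lambda):u\in\mathbb R^{2N}\}$. Hence $\mathrm{OPT}\le1/\Lambda\le m^{-1+\delta}$.

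*Small error gives a solution.* Suppose $\|C-Z\|<1/2$, where $Z$ has columns in a feasible $\mathcal W=\mathcal W_1+\mathcal W_2+\mathcal W_3$. The upper block of $Z$ has an inverse of norm at most $2$, and the lower block has norm at most $1/2$. Since $\dim\mathcal W\le2N$, it follows that
$$\mathcal W=\{(u,Tu/\Lambda):u\in\mathbb R^{2N}\}\ \text{ with }\ \|T\|\le\Lambda,\qquad \dim\mathcal W_1=1.$$

Put $J=D^{-1}TD^{-1}$. If $\psi_\pm(z)\in\mathcal W$, then $Jz=\pm z$. Such vectors $z$ span $\mathbb R^{2N}$, so $J^2=I$. Because $\mathcal W_1\ne\{0\}$, the matrix $J$ fixes a nonzero $z\in\mathcal K$.

Now $|\det T|=1$, which gives $\|T^{-1}\|\le\Lambda^{2N}$. From $T=DJD$ and $T^{-1}=D^{-1}JD^{-1}$ we get
$$|J_{ij}|\le\min\{\Lambda R^{-(i+j)},\ \Lambda^{2N}R^{i+j}\}.$$
Thus $|J_{i,-i}|\le\Lambda$, and every other entry is at most $\Lambda^{2N}/R$ in absolute value.

Put $\rho_v=\max\{|p_v|,|q_v|\}$, and scale $z$ so that $\max_v\rho_v=1$. Then all $|z_i|\le6$, and $Jz=z$ gives
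$$|z_i|\le\Lambda|z_{-i}|+\tfrac1{30}\qquad(i=\pm1,\dots,\pm N). \tag{10}$$

Call $v$ *decided* if one of $|p_v|,|q_v|$ is more than five times the other. If $v$ is undecided, some grid value $c$ satisfies $\big||p_v|-c|q_v|\big|\le|q_v|/(10\Lambda)$. For $i=(v,c)$, the numbers $|z_i|,|z_{-i}|$ are $|p_v|+c|q_v|$ and $\big||p_v|-c|q_v|\big|$ in some order. So (10) gives
$$\rho_v/5\le|p_v|\le\rho_v/10+1/30,$$
and hence $\rho_v\le1/3$.

A variable with $\rho_v=1$ is therefore decided, which implies $|y|>4/5$. It follows that every variable has $\rho_v\ge|y|/2>1/3$, so every variable is decided. For a decided variable, $\min\{|p_v|,|q_v|\}<|y|/4$. Thus each $p_v/y$ is within $1/4$ of $0$ or $1$.

Round these values. The sum over each triple becomes an integer within $3/4$ of $1$, so it equals $1$. This solves the 1-in-3 instance. $\square$

### 3.5 Proof of Theorem 5(b)

*Proof.* Take a 3-SAT formula with three literals per clause and $N$ literal occurrences in total. Give each occurrence two coordinates in $\mathbb R^{2N}$, called true and false. Let $A$ be the adjacency matrix of the following weighted graph. The false coordinates of occurrences in the same clause are joined with weight $1$. The true coordinates of complementary literals are joined with weight $2$.

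Select one coordinate for each occurrence. If the selection contains all three false coordinates of a clause, or an edge of weight $2$, its principal submatrix of $A$ has an eigenvalue at least $2$. Otherwise it induces a matching with unit weights, and all eigenvalues are at most $1$. So the formula is satisfiable exactly when $I-A$ is positive semidefinite on the span of some selection.

Let
$$L=\bigoplus_{j=1}^N\begin{bmatrix}0&1\\j+1&0\end{bmatrix},\qquad H=\begin{bmatrix}I-A&L&I\\L^T&0&I\\I&I&0\end{bmatrix},$$
and let $\gamma$ be the largest absolute row sum of $H$. The integer matrix $\gamma I-H$ is diagonally dominant with nonnegative diagonal. Hence it equals $CC^T$, where $C$ has polynomially many columns of the forms $e_p\pm e_q$ and $e_p$. Let the $\mathcal B_i$ be the three coordinate blocks, each with budget $N$.

The blocks are orthogonal, so the infimum in (1) is attained, by compactness. Let $\mathcal V_i$ be the orthogonal complement of $\mathcal W_i$ within its block. Then $\mathrm{OPT}^2\le\gamma$ exactly when $H$ is positive semidefinite on $\mathcal V_1\times\mathcal V_2\times\mathcal V_3$ for some $N$-dimensional $\mathcal V_i\subseteq\mathbb R^{2N}$.

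Because two diagonal blocks of $H$ vanish, this holds exactly when $I-A$ is positive semidefinite on $\mathcal V_1$ and all three cross forms vanish. The latter condition says that
$$\mathcal V_1=\mathcal V_2=\mathcal V_3^\perp=:\mathcal V,\qquad L\mathcal V=\mathcal V^\perp=L^T\mathcal V.$$
Such a $\mathcal V$ is invariant under $L^{-1}L^T=\bigoplus_j\operatorname{diag}(1/(j+1),\,j+1)$. This matrix has distinct eigenvalues, so $\mathcal V$ is a coordinate subspace. It cannot contain both coordinates of an occurrence, so by dimension it is the span of a selection. Conversely, the span of any selection satisfies these conditions. Thus $\mathrm{OPT}^2\le\gamma$ exactly when the formula is satisfiable. $\square$

### 3.6 Proof of Theorem 1

*Proof of (a).* Correctness follows from Theorem 3 and Section 2.1. It remains to bound the running time, for which we use item 3 of Section 1.2.

There are at most $(\ell+1)m$ exceptional values of $\beta$, and rational linear algebra recognizes them. For any other rational $\beta$, admissibility is equivalent to (4) and (5) at all levels. These conditions involve only the variable $t$, so they can be tested in polynomial time.

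A nonexceptional $\beta$ is admissible exactly when $\beta>\mathrm{OPT}$, by Theorem 3 and Lemma 7. At each bisection step, test a nonexceptional point among $(\ell+1)m+1$ equally spaced points in the middle third of the interval. This finds the required $\beta$ in polynomial time. The matrices $G,L_j,R_j,M$ are then rational and have polynomial bit length.

In Algorithm 2, the value (6) for $M+\eta M^\circ$ is nonincreasing in $\eta$. The supremum of those $\eta\le1$ that preserve it is positive, by the proof of Lemma 6. It is defined by a formula with a fixed number of variables, so it is at least $2^{-\mathrm{poly}}$. Only polynomially many values of $\eta$ fail to give a generic matrix. Step 1 therefore ends after polynomially many halvings.

An eigenvector of $T$ can be taken to be a nonzero column of $\operatorname{adj}(T-\lambda I)$. Each column of $E$, and each diagonal block of $E^TME$, involves at most two eigenvalues of $T$, their conjugates, and a bounded number of square roots. All their entries are therefore definable with a fixed number of variables, and so are the eigenvalues of these blocks.

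It follows that the pieces can be classified and compared in polynomial time. Also, the entries of $E$ have absolute value at most $2^{\mathrm{poly}}$, and the negative eigenvalues of $E^TME$ are at most $-2^{-\mathrm{poly}}$. Rounding $E$ to polynomially many bits thus loses no negative eigenvalue.

The levels are solved independently, so bit lengths do not compound. Joining them uses rational linear algebra. The limiting Gram matrix in Section 2.1.3 is rational, negative definite and of polynomial bit length, so some $\rho\le2^{\mathrm{poly}}$ suffices. The last step of Algorithm 1 is again rational linear algebra. $\square$

*Proof of (b).* The poset has distinct elements $p_1,p_2,p_3$ such that $p_3$ is incomparable with both $p_1$ and $p_2$. Label them so that $p_2\not\le p_1$. Given an instance from Theorem 5(a), assign to each $p\in\mathcal P$ the sum of those $\mathcal B_i$ with $p_i\le p$. This assignment respects the order. Since $\mathcal B_1\subseteq\mathcal B_2$, it assigns $\mathcal B_i$ to $p_i$.

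Give $p_i$ the budget $k_i$, and give all other elements budget zero. The new instance has pattern $\mathcal P$ and the same optimum. Theorem 5(a), applied with $\delta/2$, gives a gap of $m^{1-\delta/2}/2$. This exceeds $m^{1-\delta}$ for large $m$. $\square$

## 4 Discussion

The formula for one subspace extends to all semichains once the term (3) is added. Unless $\mathrm P=\mathrm{NP}$, no other inclusion pattern admits even a constant-factor approximation in polynomial time.

A common restriction on the rows of all the terms can be handled by the transformation of [2]. Let $Q$ be the projector onto the allowed row space, and put $\Delta=\beta^2I-C(I-Q)C^T$. For $Z=ZQ$, we have $\|C-Z\|<\beta$ exactly when $\Delta\succ0$ and $\|\Delta^{-1/2}(CQ-Z)\|<1$. Multiplication by $\Delta^{-1/2}$ preserves inclusions. So, for semichains, Theorem 3 also determines which errors are achievable in this two-sided problem.

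The reduction in Section 3.4 applies to the Frobenius norm as well. There the two cases have errors at most $\sqrt{2N}/\Lambda$ and at least $1/2$. Hence the Frobenius problem with three subspaces is NP-hard to approximate within $m^{1/2-\delta}$, for every fixed $0<\delta<1/2$.

Two questions remain. First, we have proved only a polynomial bound for Algorithm 1, and we do not know whether two subspaces admit a Krylov method as fast as that of [3]. Second, the instances in Theorem 5(a) use subspaces that meet at exponentially small angles. We do not know whether a factor polynomial in $m$ is achievable in polynomial time for three arbitrary subspaces.
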